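\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\src}{\mathit{src}}
\newcommand{\attacks}{\rightarrow}
\newcommand{\AM}{\textsc{Activation-Manipulation}$_{\mathsf{gr}}$}

\title{One Switch per Variable:\\A Short Proof that Grounded Activation Manipulation Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In activation manipulation, an agent decides which optional perspectives may press their attacks, with the aim of getting a target argument accepted. Sadowski and Chudziak proved that the problem is NP-complete for grounded semantics, even with a constant priority, and whether blocked attacks are deleted or inverted. We give a simpler proof of the full theorem. It borrows a one-way switch from work on incomplete and probabilistic argumentation, so that the activations are exactly the truth assignments of a formula. A single evaluation of the grounded extension then covers both directions of the reduction and both readings of a blocked attack. The reduction also shows that hardness holds on acyclic attack relations.
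\end{abstract}

\section{Introduction}
\label{sec:intro}

Picture a committee chair who wants a motion to pass. Several advisory groups have filed arguments. Some groups must be heard, and the chair decides about the others. Leaving a group out silences its objections, including its objections to other objectors. So each decision can help the motion in one place and hurt it in another. How hard is it to find a winning selection?

Sadowski and Chudziak~\cite{lens} formalise this question as activation manipulation. Their main theorem says that it is NP-complete under grounded semantics, although evaluating any one selection takes polynomial time. Their reduction from 3SAT, which a later paper retains~\cite{removal}, gives every literal a perspective and lets complementary literals attack each other. A variable then has four activation states, and only two of them are truth values. Much of the proof in~\cite{lens} deals with the other two. It analyses the mutual attack, extracts a consistent partial assignment from the grounded extension, and checks the two readings of a blocked attack in turn.

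We give each variable one perspective and let the positive literal attack the negative one, with no attack back. Every activation is then an assignment, and the grounded extension evaluates the formula under it. Nothing has to be extracted or shown consistent. The proof inspects only the defeaters of active arguments, and under a constant priority these are the same for both readings.

The switch is not our invention; Section~\ref{sec:discussion} gives its sources. The contribution is the resulting proof, which consists of Observation~\ref{obs:active} and the proof of Theorem~\ref{thm:main}. It assumes only the NP-hardness of satisfiability and the definition of the grounded extension.

\section{Perspective-Labeled Frameworks}
\label{sec:frameworks}

We use the single-context form of the model in~\cite{lens}.

\begin{definition}[Induced defeats]
\label{def:framework}
Let $\Args$ be a finite set of arguments and $R \subseteq \Args \times \Args$ an attack relation; we write $a \attacks b$ for $(a,b) \in R$. Let $\Pi$ be a finite set of perspectives, with a source map $\src \colon \Args \to \Pi$ and a priority $\pi \colon \Pi \to \mathbb{N}$. Given $\rho \subseteq \Pi$, an argument $a$ is \emph{active} if $\src(a) \in \rho$. An attack $a \attacks b$ \emph{succeeds} if $a$ is active and $\pi(\src(a)) \geq \pi(\src(b))$. All other attacks are \emph{blocked}.

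Under the \emph{deletion} reading, the \emph{defeats} are the successful attacks. Under the \emph{inversion} reading, each blocked attack $a \attacks b$ contributes in addition a defeat of $a$ by $b$.
\end{definition}

\paragraph{Grounded semantics.}
The grounded extension~\cite{dung1995} is the least set $G \subseteq \Args$ such that, for all $a \in \Args$,
\begin{equation}
\label{eq:fix}
a \in G \iff \text{every defeater of $a$ is defeated by a member of $G$.}
\end{equation}
The right-hand side is monotone in $G$, so iterating it from $\emptyset$ reaches $G$ within $|\Args|$ rounds. By~\eqref{eq:fix}, an undefeated argument belongs to $G$, and the arguments it defeats do not.

\begin{observation}
\label{obs:active}
Let $\pi$ be constant. Under either reading, the defeaters of an active argument are exactly its active attackers.
\end{observation}

\begin{proof}
An attack succeeds iff the attacker is active. Inversion adds a defeat on $a$ only when an attack by $a$ is blocked, hence only when $a$ is inactive.
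\end{proof}

\section{A Worked Example}
\label{sec:example}

\paragraph{Setup.}
Take the clauses $c_1 = u \lor v$ and $c_2 = \lnot u$. Use the four literals, the two clauses, and a target $t$ as arguments, with the attacks
\[
u \attacks \lnot u \attacks c_2 \attacks t, \qquad
u \attacks c_1 \attacks t, \qquad
v \attacks c_1, \qquad
v \attacks \lnot v.
\]
The priority is constant. The agent may switch $u$ and $v$ on or off, and the other five arguments are always active. Table~\ref{tab:example} lists the outcomes.

\begin{table}[h]
\centering
\small
\begin{tabular}{cccc}
\toprule
Switched on & $G$ under deletion & $G$ under inversion & $t \in G$? \\
\midrule
neither & $\{u, v, \lnot u, \lnot v, c_1\}$ & $\{\lnot u, \lnot v, c_1\}$ & no \\
$u$ & $\{u, v, \lnot v, c_2\}$ & $\{u, \lnot v, c_2\}$ & no \\
$v$ & $\{u, \lnot u, v, t\}$ & $\{\lnot u, v, t\}$ & yes \\
both & $\{u, v, c_2\}$ & $\{u, v, c_2\}$ & no \\
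\bottomrule
\end{tabular}
\caption{The grounded extension for each of the agent's four choices.}
\label{tab:example}
\end{table}

\paragraph{Outcome.}
Read ``on'' as true. In each row, the active literals in $G$ are the true ones, and $t$ is accepted just for the satisfying assignment. The two readings disagree only about inactive arguments, whose status the general proof never needs.

\section{Activation Manipulation}
\label{sec:manipulation}

Fix one of the two readings. The decision problem of~\cite{lens} is the following.

\medskip
\noindent\AM.\\
\textit{Input.} $\Args$, $R$, $\Pi$, $\src$, and $\pi$ as in Definition~\ref{def:framework}, a set $M \subseteq \Pi$ of mandatory perspectives, and a target $t \in \Args$.\\
\textit{Question.} Is $t \in G$ for some \emph{activation}, that is, some $\rho$ with $M \subseteq \rho \subseteq \Pi$?
\medskip

\begin{theorem}[Sadowski and Chudziak~\cite{lens}]
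\label{thm:main}
Under deletion and under inversion, \AM{} is NP-complete. In both cases it remains NP-hard when the priority is constant.
\end{theorem}

\begin{proof}
For membership, guess $\rho$ and compute the defeats and $G$ in polynomial time.

For hardness, let $\psi$ be a CNF formula; satisfiability of such formulas is NP-hard~\cite{karp1972}. The arguments are the literals $v$ and $\lnot v$ for each variable $v$, the clauses $c$ of $\psi$, and a target $t$. The attacks are
\[
v \attacks \lnot v, \qquad
l \attacks c \ \text{ for each literal $l$ of $c$}, \qquad
c \attacks t.
\]
Each positive literal $v$ has a perspective $p_v$ of its own. All other arguments share the only mandatory perspective, and $\pi$ is constant. This instance can be built in polynomial time. Its activations are exactly the truth assignments, where $v$ is true iff $p_v \in \rho$.

Fix any activation $\rho$, and read off defeaters from Observation~\ref{obs:active}. If $v$ is true, then $v$ is active and undefeated, and it defeats $\lnot v$; so $v \in G$ and $\lnot v \notin G$. If $v$ is false, then $v$ is inactive, so $\lnot v$ is undefeated and $\lnot v \in G$. Hence a literal is active and in $G$ iff it is true.

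The defeaters of $t$ are the clauses, and the defeaters of a clause are its active literals. So by~\eqref{eq:fix},
\begin{align*}
t \in G &\iff \text{every clause has a literal that is active and in $G$} \\
&\iff \text{$\rho$ satisfies $\psi$.} \qedhere
\end{align*}
\end{proof}

This completes the proof of the main theorem. The rest of the section records what else the construction gives, and one sense in which it cannot be shortened.

\begin{corollary}
\label{cor:acyclic}
Under either reading, the following hold for instances with a constant priority and an acyclic attack relation.
\begin{enumerate}
\item[(i)] Deciding whether some activation makes $t$ accepted is NP-complete for grounded, complete, preferred, and stable semantics, with credulous or skeptical acceptance.
\item[(ii)] Counting the activations with $t \in G$ is \#P-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
The instances built above are of this kind.

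(i) On any such instance, the defeat relation is acyclic. Indeed, by Observation~\ref{obs:active}, a defeat cycle through an active argument contains only active arguments and is a cycle of $R$. A defeat cycle of inactive arguments consists of inverted attacks, so its reverse is a cycle of $R$. A finite acyclic framework has exactly one complete extension, which is grounded, preferred, and stable~\cite[Theorem~30]{dung1995}. So all the listed problems coincide with the grounded one.

(ii) The test $t \in G$ takes polynomial time, which gives membership. In the reduction, the activations with $t \in G$ are the satisfying assignments of $\psi$. Counting the satisfying assignments of a CNF formula is \#P-complete~\cite{valiant1979}.
\end{proof}

The longest attack chains in the reduction have three steps, $v \attacks \lnot v \attacks c \attacks t$. With a constant priority and a mandatory target perspective, two steps are too few unless $\mathrm{P} = \mathrm{NP}$.

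\begin{proposition}
\label{prop:depth}
Under either reading, \AM{} is in P on instances where $\pi$ is constant, $\src(t) \in M$, and there is no chain $a_3 \attacks a_2 \attacks a_1 \attacks t$ of not necessarily distinct arguments.
\end{proposition}

\begin{proof}
Call an attacker $b$ of $t$ \emph{unanswered} if $b$ is active and no attacker of $b$ is active. By hypothesis, the attackers of $b$ are unattacked, so the active ones belong to $G$. Thus, by Observation~\ref{obs:active} and~\eqref{eq:fix}, an activation gives $t \in G$ iff it leaves no attacker of $t$ unanswered.

Start from $\rho = \Pi$. While some $b$ is unanswered, reject if $\src(b) \in M$, and otherwise remove $\src(b)$ from $\rho$. If none is left, accept, since $\rho$ wins. There are at most $|\Pi|$ removals. When $b$ is unanswered under $\rho$, it is also unanswered under every subset of $\rho$ that contains $\src(b)$. So $\rho$ always contains every winning activation, and a rejection is correct.
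\end{proof}

\section{Discussion}
\label{sec:discussion}

The closest earlier work is the proof in~\cite{lens} and its later presentation in~\cite{removal}. We keep their guess-and-check upper bound and their layers of literals, clauses, and a target. That layout goes back to the standard reduction of Dimopoulos and Torres~\cite{dimopoulos1996}. The content of Observation~\ref{obs:active} occurs in the proof of Proposition~5 of~\cite{removal}, where it serves to compare the two readings. Proposition~\ref{prop:depth} uses the familiar propagation algorithm for dual-Horn clauses.

The one-way switch comes from frameworks in which arguments may be absent. We recall it from the hardness proofs for incomplete argumentation frameworks~\cite{baumeister2018,baumeister2021}, where an uncertain argument for a variable attacks a certain argument for its negation. Zaninotto et al.~\cite[Proposition~3]{zaninotto2026} use the same idea for probabilistic frameworks. They encode a variable by the presence of an unattacked argument and a NOR gate by an argument that its inputs attack, and they credit the acyclic lower bound to Fazzinga, Flesca, and Furfaro. Our attack graph is such a circuit for a CNF formula. An inactive argument differs from an absent one: it stays in the framework, it may be accepted, and under inversion it gains new defeaters. Observation~\ref{obs:active} shows that, under a constant priority, none of this affects the active arguments. No hardness result from these papers is used.

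The simplification comes from making the negative literals mandatory and removing their counter-attacks. For $n$ variables, the earlier construction has $4^n$ activations, and a winning one need not be an assignment. Ours has $2^n$, and each of them is an assignment. The two implications of the earlier proof therefore become one equivalence, and the steps on mutual attacks, on consistency, and on the individual readings are no longer needed. Like the earlier reduction, ours uses one mandatory perspective. The case $M = \emptyset$ is a separate question, which is treated in~\cite{removal}.

\end{document}
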